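\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\rd}{\mathrm{d}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Free Convolution and Many-Body Eigenvalue Dynamics from the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bousseyroux and Bouchaud found that the spectrum of a sum of large free matrices is transported by $n$-body forces, whose strengths are the time derivatives of the free cumulants. We give a short proof. At every finite size, the $n$-body force is the derivative of the roots of a polynomial with respect to its $n$-th finite free cumulant, and the result follows from the chain rule. Assuming convergent moments, simple spectra and differentiable cumulants, we obtain their transport equation, tested against polynomials. The same identity solves the particle system up to its first collision. Collisions disappear after a suitable $o(1)$ change of each cumulant. The particles then follow the eigenvalues in mean square, provided the limiting spectrum is determined by its moments. We also prove the transport equation for products, under analogous assumptions.
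\end{abstract}

\maketitle

If one of two large symmetric matrices is rotated at random, the spectrum of their sum becomes a deterministic function of the two separate spectra. Such matrices are called ``free'' \cite{V,CS}. To describe this function, collect the moments $m_k$ of a spectrum in its Stieltjes transform $\g(z)=\sum_{k\ge0}m_kz^{-k-1}$, and define the free cumulants $\kappa_n$ by the identity of formal series
\begin{equation}\label{free}
z\g=1+\sum_{n\ge1}\kappa_n\g^n .
\end{equation}
These are the coefficients of the R-transform, and they add when free matrices are added \cite{NS}.

When one summand is a Gaussian matrix of growing variance, this rule has a mechanical counterpart in Dyson's Brownian motion, whose drift is a two-body Coulomb force \cite{Dyson}. Bousseyroux and Bouchaud \cite{BB} found the drift for a general free sum $\bM(t)=\bA+\bB(t)$. For a list $x=(x_1,\dots,x_N)$ of distinct points, set
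\begin{equation}\label{defh}
\h_{n,i}(x)=\frac1{N^n}\sum_{\substack{e_1,\dots,e_n\ne i\\ \text{p.d.}}}\ \prod_{j=1}^n\frac1{x_i-x_{e_j}},
\end{equation}
where ``p.d.'' stands for pairwise distinct, $\h_{0,i}=1$, and $\h_{n,i}=0$ for $n\ge N$. Let $\kappa_n(t)$ be the free cumulants of $\bB(t)$. Their main result is that, for $N\to\infty$, the effective equation of motion of the eigenvalues is
\begin{equation}\label{main}
\dot x_i=F_i(x,t):=\sum_{n\ge1}\dot\kappa_n(t)\,\h_{n-1,i}(x).
\end{equation}
In their derivation, ``effective'' means that the eigenvalue density obeys the Euler equation $\partial_t\rho=-\partial_\lambda(\rho F)$.

That derivation, the only one we know, starts from subordination and deduces a generalized Burgers equation. It then discards terms with repeated indices, rearranges the rest with a contour-integral lemma, and inverts a Stieltjes transform. Our aim is to replace these steps by a single change of coordinates, in which each $n$-body force is a constant vector field. This gives the trajectories of Eq.~\eqref{main} as well as the Euler equation.

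For each $N$, let $\bA$ and $\bB(t)$, $0\le t\le1$, be real symmetric $N\times N$ matrices, with $\bB$ continuous and $\bB(0)=0$. The moments of a list are $m_k(x)=N^{-1}\sum_ix_i^k$, and those of a matrix are the moments of its eigenvalues. We spell out the setting of Ref.~\cite{BB} as three assumptions.
\begin{itemize}
\item[(H1)] All moments of $\bA$, $\bB(t)$ and $\bM(t)$ converge as $N\to\infty$. The free cumulants of the limits are $\kappa_n^{\bA}$, $\kappa_n(t)$ and $\kappa_n^{\bA}+\kappa_n(t)$, respectively.
\item[(H2)] Each $\kappa_n(t)$ is continuous, and differentiable for $t>0$. Time derivatives are always taken at $t>0$.
\item[(H3)] The eigenvalues $\lambda_1(t)<\dots<\lambda_N(t)$ of $\bM(t)$ are distinct, so that the forces are defined.
\end{itemize}
Freeness enters only through (H1). At each fixed $t$, it holds almost surely for uniformly bounded matrices with convergent moments, once $\bB(t)$ is conjugated by an independent Haar orthogonal matrix \cite{CS}. Our conclusions at time $t$ use the convergence of $\bM(t)$ at that time only. We write $\rho_t$ for a probability measure with free cumulants $\kappa^{\bA}_n+\kappa_n(t)$.

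Put $D=N^{-1}\partial_z$. For $c\in\mathbb C^N$, define an operator on polynomials by
\begin{equation}\label{defE}
E_c=\exp\Big(-N\sum_{n=1}^N\frac{c_n}{n}D^n\Big).
\end{equation}
The series terminates on each polynomial, and $E_cE_{c'}=E_{c+c'}$. Call real functions $\gamma_1(t),\dots,\gamma_N(t)$, which may depend on $N$, \emph{admissible} if they have the regularity in (H2), vanish at $t=0$, and satisfy $\gamma_n(t)\to\kappa_n(t)$ for each $n$ and $t$. The basic example is $\gamma_n=\kappa_n$.

\begin{theorem}
Assume (H1)--(H3).

(i) The Euler equation holds weakly: for every polynomial $f$ and every $t>0$,
\begin{equation}\label{euler}
\frac{\rd}{\rd t}\int f\,\rd\rho_t=\lim_{N\to\infty}\frac1N\sum_{i=1}^Nf'(\lambda_i(t))\,F_i(\lambda(t),t).
\end{equation}

(ii) Let $\gamma$ be admissible. Then Eq.~\eqref{main}, with $\gamma$ in place of $\kappa$ and $x(0)=\lambda(0)$, has a unique solution up to its first collision. It consists of the roots of
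\begin{equation}\label{solution}
p_t(z)=E_{\gamma(t)}\det(z-\bA).
\end{equation}
For every $t\in[0,1]$, the moments of these roots, real or not, converge to those of $\rho_t$.

(iii) For some admissible $\gamma$, the roots are real and distinct for all $t$ and $N$. For any admissible $\gamma$, if the roots $x_1(t)\le\dots\le x_N(t)$ are real for large $N$ and $\rho_t$ is determined by its moments, then
\begin{equation}\label{track}
\frac1N\sum_{i=1}^N|x_i(t)-\lambda_i(t)|^2\longrightarrow0 .
\end{equation}
In that case $x_i(t)-\lambda_i(t)\to0$ whenever $i/N$ tends to a point of $(0,1)$ where the quantile function of $\rho_t$ is continuous.
\end{theorem}

Part (i) is the main result of Ref.~\cite{BB}. There it is written for $f(\lambda)=(z-\lambda)^{-1}$, the generating series of the monomials; see also SI-2. Parts (ii) and (iii) are additional. An average over $i$ is needed in Eq.~\eqref{euler}: SI-3 shows that $\dot\lambda_i-F_i(\lambda,t)$ can diverge for every $i$. It also shows that collisions can occur when $\gamma=\kappa$.

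We now prove (i) and (ii), using no outside result. The coefficient of $z^{N-k}$ in $E_cz^N$ is a nonzero multiple of $c_k$ plus a polynomial in $c_1,\dots,c_{k-1}$. Hence every list $x\in\mathbb C^N$ has unique coordinates $c=c(x)$, polynomial in $x$, such that
\begin{equation}\label{coord}
p(z):=\prod_{i=1}^N(z-x_i)=E_c\,z^N .
\end{equation}
These are the finite free cumulants of Refs.~\cite{Marcus,AP}. We need two facts about them.

The first is that \emph{the forces are the coordinate vector fields}. Distinct roots are locally smooth functions of $c$, and $\partial p/\partial c_n=-(N/n)D^np$. Differentiating $p(x_i)=0$ therefore gives
\begin{equation}\label{key}
\boxed{\ \frac{\partial x_i}{\partial c_n}=\frac Nn\,\frac{D^np(x_i)}{p'(x_i)}=\h_{n-1,i}(x).\ }
\end{equation}
The last equality is the product rule. Indeed, $p^{(n)}$ is the sum over all ordered ways of deleting $n$ factors from $p$. At $z=x_i$ a term survives only if $z-x_i$ is among the deleted factors, and it can occupy any of the $n$ places.

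The second fact is that \emph{the coordinates tend to the free cumulants}. For a power series $\phi$, the product rule gives the operator identity $\phi(D)z=z\phi(D)+N^{-1}\phi'(D)$. Thus $E_cz=(z-\sum_nc_nD^{n-1})E_c$. Applying $E_c$ to $zDz^N=z^N$, we get
\begin{equation}\label{appell}
zDp=p+\sum_{n=1}^Nc_nD^np .
\end{equation}
The Stieltjes transform of the list is $\g_N=Dp/p$, and $D(pu)=p\,(\g_N+D)u$ for any $u$. Dividing Eq.~\eqref{appell} by $p$ yields, with $\varepsilon=1/N$,
\begin{equation}\label{finite}
z\g_N=1+\sum_{n=1}^Nc_n\,(\g_N+\varepsilon\partial_z)^n\,1 .
\end{equation}
This is Eq.~\eqref{free} with $\g$ replaced by $\g_N+\varepsilon\partial_z$ on the right. The $n$-th term is $O(z^{-n})$, so for $k\le N$ the coefficient of $z^{-k}$ reads
\begin{equation}\label{triangular}
m_k=c_k\prod_{j=1}^{k-1}(1-j\varepsilon)+Q_k .
\end{equation}
Here $Q_k$ is a polynomial, independent of $N$, in $\varepsilon$ and the $c_j,m_j$ with $j<k$. At $\varepsilon=0$ this is the recursion defined by Eq.~\eqref{free}. Induction on $k$ now gives:
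\begin{itemize}
\item[(a)] $m_k=P_k(c_1,\dots,c_k;\varepsilon)$ for a fixed polynomial $P_k$, and $P_k(\,\cdot\,;0)$ expresses the $k$-th moment through the free cumulants.
\item[(b)] As $N\to\infty$, all $m_k$ converge if and only if all $c_k$ do. The limits of the $c_k$ are then the free cumulants of the limiting moments.
\end{itemize}

To prove (i), take $f(\lambda)=\lambda^k$ and $N\ge k$. Differentiate (a) with respect to $c_n$ using Eq.~\eqref{key}, multiply by $\dot\kappa_n$ and sum over $n$. At $x=\lambda(t)$ this gives
\begin{equation}
\frac1N\sum_ik\lambda_i^{k-1}F_i=\sum_{n=1}^k\dot\kappa_n\,\frac{\partial P_k}{\partial c_n}\big(c(\lambda(t));1/N\big).
\end{equation}
By (b) and (H1), $c_n(\lambda(t))\to\kappa_n^{\bA}+\kappa_n(t)$. So the right side tends to $\frac{\rd}{\rd t}P_k(\kappa^{\bA}+\kappa(t);0)=\frac{\rd}{\rd t}\int\lambda^k\,\rd\rho_t$. This proves (i).

To prove (ii), note that the Jacobian in Eq.~\eqref{key} is invertible, with inverse $\partial c/\partial x$. For distinct points, the system $\dot x_i=\sum_n\dot\gamma_n\h_{n-1,i}(x)$ is therefore equivalent to $\dot c=\dot\gamma$. Its solution is $c(t)=c(\lambda(0))+\gamma(t)$, which is Eq.~\eqref{solution}. These coordinates tend to $\kappa^{\bA}+\kappa(t)$, and (b) gives the convergence of the moments. This proves (ii). Part (iii) uses a classical theorem of Walsh and is proved in SI-1.

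The ingredients have a history. Fact (b) was suggested by Marcus \cite{Marcus} and proved combinatorially by Arizmendi and Perales \cite{AP}. The $1/N$ expansion is studied in Ref.~\cite{AGP}, and an analytic version is proved by Laplace's method in Ref.~\cite{AF}. The moment limit in (ii) is the convergence of finite free convolution established in those works. Equation~\eqref{appell} is the known differential equation of Appell polynomials \cite{HR}, and dividing such an equation by $p$ is a standard way to find a root distribution \cite{BR}. Solving a particle system through the zeros of a linearly evolving polynomial is Calogero's method \cite{Calogero}. With two-body forces alone, Eq.~\eqref{solution} is the backward heat flow, which is known to solve the noiseless Dyson equation (see, e.g., Refs.~\cite{VW,NTW}). Campbell and Jalowy \cite{CJ} extend the link between heat flow and free Brownian motion to free L\'evy processes. Our contribution is to recognize the forces of Ref.~\cite{BB} in Eq.~\eqref{key}, and to deduce the theorem from it.

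Finally, Ref.~\cite{BB} states a velocity for products of free matrices. In SI-4 we linearize that system and prove the corresponding form of (i), with $zD-1$ taking the role of $D$.

In conclusion, Eq.~\eqref{main} says that the finite free cumulants of the particles change at the rates $\dot\kappa_n$. Under (H1)--(H3), its agreement with free convolution comes down to setting $\varepsilon=0$ in Eq.~\eqref{finite}. We have treated the deterministic dynamics only. The Brownian correction and the motion of outliers, which Ref.~\cite{BB} discusses after its main result, are not addressed here.

\clearpage
\onecolumngrid

\section{Supplementary Information}

\subsection{SI-1: Proof of part (iii)}

We use Walsh's theorem (\cite{Walsh}; see also Theorem 1.3 of Ref.~\cite{MSS}). In our notation it says that if $E_cz^N$ and $E_{c'}z^N$ have only real roots, then so does $E_{c+c'}z^N$.

\begin{lemma}
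Under (H1)--(H3), there is an admissible $\gamma$ for which $p_t$ has $N$ distinct real roots for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem, there is a smooth path of real symmetric matrices $\tilde{\bB}(t)$ with $\tilde{\bB}(0)=0$ and $\|\tilde{\bB}(t)-\bB(t)\|\le1/N$. If $\bB$ is already differentiable for $t>0$, we may keep $\tilde{\bB}=\bB$. Define $\gamma$ by
\begin{equation}
\det(z-\tilde{\bB}(t))=E_{\gamma(t)}z^N .
\end{equation}
Then $\gamma(0)=0$, and each $\gamma_n$ is a real polynomial in the entries of $\tilde{\bB}$. The ordered eigenvalues of $\tilde{\bB}(t)$ and $\bB(t)$ differ by at most $1/N$, so their moments have the same limits. By (b), $\gamma$ is admissible.

The map $E_{\gamma(t)}$ is a homeomorphism of the space of real monic polynomials of degree $N$, with inverse $E_{-\gamma(t)}$. By Walsh's theorem it sends the set of real-rooted polynomials into itself, so it sends interior points of that set to interior points. These are exactly the polynomials with distinct real roots, because a multiple root can be perturbed into a non-real pair. By (H3), $\det(z-\bA)$ is an interior point, and hence so is $p_t$.
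\end{proof}

For example, if $\bB(t)=t^\alpha\bB$ with $\alpha>0$, this choice is $\gamma_n(t)=t^{\alpha n}\gamma_n(1)$, and the couplings $\dot\gamma_n$ also converge to $\dot\kappa_n$. The rest of (iii) follows from (ii) and the next lemma, which is standard.

\begin{lemma}
Let $x$ and $\lambda$ be nondecreasing real lists of length $N$. Suppose that the moments of both converge to those of a probability measure $\rho$ determined by its moments, with quantile function $q$. Then $N^{-1}\sum_i|x_i-\lambda_i|^2\to0$. Moreover $x_i-\lambda_i\to0$ if $i/N$ tends to a continuity point $u\in(0,1)$ of $q$.
\end{lemma}

\begin{proof}
By the method of moments, both empirical measures converge weakly to $\rho$. Their quantile functions, equal to $x_i$ and $\lambda_i$ on $((i-1)/N,i/N]$, therefore converge to $q$ at its continuity points. They are bounded in $L^4(0,1)$, so they converge in $L^2(0,1)$. This is the first claim. By monotonicity, $x_i$ and $\lambda_i$ both tend to $q(u)$ when $i/N\to u$, which is the second.
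\end{proof}

\subsection{SI-2: The velocity in the continuum}

We translate (i) into the other forms used in Ref.~\cite{BB}. Take $x=\lambda(t)$, and let $\g$ be the Stieltjes transform of $\rho_t$. By Eq.~\eqref{key} and partial fractions,
\begin{equation}\label{partial}
\frac1N\sum_i\frac{\h_{n-1,i}}{z-\lambda_i}=\frac{D^np}{n\,p}=\frac1n(\g_N+D)^n1\longrightarrow\frac{\g^n}{n}
\end{equation}
coefficient by coefficient in $1/z$. The $n$-th series is $O(z^{-n})$, so we may sum against $\dot\kappa_n$ and differentiate in $z$:
\begin{equation}\label{burgers}
\lim_{N\to\infty}\frac1N\sum_i\frac{F_i}{(z-\lambda_i)^2}=-\sum_{n\ge1}\dot\kappa_n\,\g^{n-1}\partial_z\g .
\end{equation}
By (i), the left side is the series $\partial_t\g$. The generalized Burgers equation thus comes out as a consequence.

If $|\dot\kappa_n(t)|\le C^n$ and $\rho_t$ is determined by its moments, Eq.~\eqref{burgers} also holds pointwise for $|\operatorname{Im}z|>C$. Indeed, $\g_N\to\g$ locally uniformly off the real axis, so the limit in Eq.~\eqref{partial} holds in that sense too. The bound $|D^np/p|\le|\operatorname{Im}z|^{-n}$ then lets us sum over $n$.

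Suppose next that $\rho_t$ has a compactly supported H\"older density $\rho$. Then $\g$ has continuous boundary values $\g(\lambda\mp\mathrm i0)=\h(\lambda)\pm\mathrm i\pi\rho(\lambda)$, where $\h$ is the Hilbert transform of $\rho$. Multiply Eq.~\eqref{partial} by a polynomial $f(z)$ and take the coefficient of $1/z$. On the right this is a contour integral, which we collapse onto the support:
\begin{equation}
\frac1N\sum_if(\lambda_i)\,\h_{n-1,i}\longrightarrow\int f\,\h_{n-1}\,\rho\,\rd\lambda,
\qquad
\h_{n-1}:=\frac{\operatorname{Im}(\h+\mathrm i\pi\rho)^n}{n\pi\rho}.
\end{equation}
The quotient is a polynomial in $\h$ and $\rho$. Part (i) becomes $\frac{\rd}{\rd t}\int f\,\rd\rho_t=\sum_n\dot\kappa_n\int f'\,\h_{n-1}\,\rho\,\rd\lambda$, with finitely many nonzero terms. This is the weak Euler equation with velocity $\sum_n\dot\kappa_n\h_{n-1}$. For $n=3$ we find $\h_2=\h^2-\pi^2\rho^2/3$, in agreement with Ref.~\cite{BB}.

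\subsection{SI-3: Three stronger readings that fail}

\emph{The force is not the velocity of an individual eigenvalue.} Let $N$ be even, and let $y_1<\dots<y_{N/2}$ be the quantiles of orders $2l/N$ of the semicircle law of variance one. Their spacings are at least $2\pi/N$. Let $\bB$ have eigenvalues $y_l$ and $y_l+N^{-2}$, in any eigenbasis, and take $\bB(t)=t\bB$ and $\|\bA\|\le N^{-3}$. Then (H1) holds, with $\kappa_2(t)=t^2$ and all other cumulants zero. For $t\in[1/2,1]$, the eigenvalues of $\bM(t)$ come in pairs at distance $tN^{-2}+O(N^{-3})$. Hence, for every $i$,
\begin{equation}
F_i(\lambda(t),t)=\frac{2t}N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}=\pm2N+O(\log N),
\end{equation}
whereas $|\dot\lambda_i|\le\|\bB\|\le3$. The sign does not depend on $t$, so integrating over $[1/2,1]$ does not remove the discrepancy.

\emph{With $\gamma=\kappa$, the particles can collide.} Take the free Poisson cumulants $\kappa_n(t)=t$ and $N\ge3$. On polynomials of degree at most $N$ we have $E_{\kappa(t)}=(1-D)^{Nt}$. At $t=1/(2N)$, the $(N-3)$-th derivative of $E_{\kappa(t)}z^N$ is a nonzero multiple of
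\begin{equation}
(1-D)^{1/2}z^3=\frac{u^3-6u-8}{8N^3},\qquad u=2Nz-1 .
\end{equation}
This cubic has negative discriminant. By Rolle's theorem, $E_{\kappa(t)}z^N$ has non-real roots. So does $E_{\kappa(t)}\det(z-\bA)$ when $\|\bA\|$ is small enough, depending on $N$. A collision has then occurred before time $1/(2N)$.

\emph{The limiting cumulants do not see outliers.} Take $\|\bA\|\le1$ and $\bB(t)=3t\,vv^\top$, with $v$ a unit vector. All $\kappa_n(t)$ vanish, so the solution of Eq.~\eqref{main} is constant. Yet $\lambda_N(1)\ge2$ and $\lambda_N(0)\le1$. Thus for $\gamma=\kappa$ the mean in Eq.~\eqref{track} cannot be replaced by a maximum.

\subsection{SI-4: Products}

Let $\bM(t)=\sqrt{\bB(t)}\,\bA\sqrt{\bB(t)}$, with $\bA$ and $\bB(t)$ positive and $\bB(0)$ the identity. For a spectrum of nonzero mean, put $\tau=z\g-1$ and define the S-transform by $\tau S(\tau)/(1+\tau)=1/z$. In place of (H1) and (H2), assume the following. All moments converge, the limiting means are nonzero, and $S^{\bM(t)}=S^{\bA}S^{\bB(t)}$ in the limit. The coefficients in $\log S^{\bB(t)}(w)=-\sum_{n\ge0}\zeta_n(t)w^n$ are differentiable. We keep (H3), and $\rho_t$ now has the limiting moments of this $\bM(t)$. At finite $N$, the velocity proposed in Ref.~\cite{BB} is
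\begin{equation}
F_i=\sum_{n\ge0}\dot\zeta_n\,\mathfrak k_{n,i},\qquad
\mathfrak k_{n,i}(x)=\frac{x_i}{N^n}\sum_{\substack{e_1,\dots,e_n\ne i\\ \text{p.d.}}}\ \prod_{j=1}^n\frac{x_{e_j}}{x_i-x_{e_j}} .
\end{equation}

\begin{lemma}
Put $T=zD-1$ and $T_n=\prod_{j=0}^{n-1}(T+j/N)$. For distinct points, $\dot x_i=F_i$ is equivalent to the linear equation $\partial_tp=-N\sum_{n\ge0}\dot\zeta_n\,T_{n+1}p/(n+1)$. Under the assumptions above, Eq.~\eqref{euler} holds for this $F$.
\end{lemma}

\begin{proof}
On a product of $d$ factors $z-x_l$, the operator $z\partial_z-d$ replaces one factor $z-x_l$ by $x_l$, in all possible ways. By induction,
\begin{equation}
T_np=\frac1{N^n}\sum_{\substack{e_1,\dots,e_n\\ \text{p.d.}}}x_{e_1}\cdots x_{e_n}\prod_{l\notin\{e_1,\dots,e_n\}}(z-x_l),
\qquad\text{so}\qquad
\frac N{n+1}\,\frac{T_{n+1}p(x_i)}{p'(x_i)}=\mathfrak k_{n,i}.
\end{equation}
Both sides of the linear equation have degree less than $N$, and they agree at $x_i$ exactly when $\dot x_i=F_i$. This proves the first claim.

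Now take $x=\lambda(t)$. Since $T(pu)=p\,(z\g_N-1+zD)u$, partial fractions give
\begin{equation}
\frac1N\sum_i\frac{\mathfrak k_{n,i}}{z-\lambda_i}=\frac{T_{n+1}p}{(n+1)\,p}\longrightarrow\frac{\tau^{n+1}}{n+1}
\end{equation}
coefficient by coefficient, and these series are $O(z^{-n-1})$. Put $\chi(w)=wS^{\bM(t)}(w)/(1+w)$, so that $\chi(\tau)=1/z$. Differentiating in $t$ and in $z$ gives $\chi'(\tau)\,\partial_t\tau=z^{-1}\sum_n\dot\zeta_n\tau^n$ and $\chi'(\tau)\,\partial_z\tau=-z^{-2}$. Therefore
\begin{equation}
\partial_t\g=\frac{\partial_t\tau}{z}=-\partial_z\sum_{n\ge0}\dot\zeta_n\frac{\tau^{n+1}}{n+1}=\lim_{N\to\infty}\frac1N\sum_i\frac{F_i}{(z-\lambda_i)^2}.
\end{equation}
The coefficient of $z^{-k-1}$ is Eq.~\eqref{euler} for $f(\lambda)=\lambda^k$.
\end{proof}

The last differentiation follows the pattern of the Burgers computation in Ref.~\cite{BB}.

\end{document}
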